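\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ORf}{\mathsf{OR}}
\newcommand{\MAXf}{\mathsf{MAX}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the Tight Bounds\\ for Noisy $\ORf$ and $\MAXf$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
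Suppose that the response to every query is flipped independently with a known probability $p\in(0,1/2)$. Zhu, Wang, Ghaddar, Jiao and Wang proved that the optimal expected number of queries at error probability $\delta=o(1)$ is
\[
(1\pm o(1))\frac{n\log\frac1\delta}{D_{\mathsf{KL}}(p\|1-p)},
\]
both for the $\ORf$ of $n$ bits under noisy readings and for the $\MAXf$ of $n$ numbers under noisy comparisons. We give a short, self-contained proof. We show that $\ORf$ on $n$ bits is a special case of $\MAXf$ on $n+1$ numbers, query for query, so one lower bound and one algorithm suffice. The algorithm is a plain knockout tournament, and its cost is bounded by a one-line induction. The resulting bounds are explicit and hold for all $n$, $p$ and $\delta$.
\end{abstract}

\section{Introduction}
In the noisy computing model of \citet{feige}, an algorithm learns about its input through binary queries, and each response is wrong with probability $p$, independently of the others. Two basic tasks in this model are to compute the $\ORf$ of $n$ bits by reading single bits, and to locate the maximum of $n$ numbers by comparing pairs. For fixed $p$, both take on the order of $n\log(1/\delta)$ queries at error probability $\delta$.

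\citet{source} found the leading constant, which is $1/D_{\mathsf{KL}}(p\|1-p)$ for both tasks. They prove four theorems separately: a lower and an upper bound for each function. Each upper bound uses a filtering stage that leaves $o(n)$ candidates, followed by a tournament whose analysis is imported from \citet{optimal}. The filters are analyzed with Chernoff bounds. The filter for $\ORf$ requires a case distinction on $\delta$, and the filter for $\MAXf$ requires a pivot obtained from a random sample. This paper proves the same result without the filters.

\subsection{Main Contribution}
Our proof rests on two observations.

The first is that $\ORf$ reduces to $\MAXf$ with no loss. Give bit $x_i$ the value $1/i$ if it is one and $-1/i$ if it is zero, and add an $(n+1)$th item of value $0$. Comparing two items is then the same as reading the bit with the smaller index, and the extra item is the maximum exactly when all bits are zero. Hence only the lower bound for $\ORf$ and the upper bound for $\MAXf$ need proofs.

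The second is that a knockout tournament already attains the optimal constant, provided that the matches of round $r$ are sequential tests with error probability $\delta/2^r$. The maximum plays at most once per round, so the total error is at most $\delta$. Halving the error probability raises the cost of a match only by an additive constant, while the number of matches halves in every round.

The proof uses no concentration inequality, no subsampling and no case distinction on $\delta$. Beyond elementary probability, it needs only the inequalities of Jensen and Cauchy--Schwarz.

\subsection{Related Work}
For $\ORf$, the result of \citet{source} was extended to threshold functions by \citet{threshold} and \citet{glx}. The latter paper has the simplest earlier upper bound for $\ORf$ that we know of, which examines the bits one at a time with an asymmetric sequential test. These extensions concern bit readings and do not give the bound for $\MAXf$. In our proof, the upper bound for $\ORf$ needs no probabilistic analysis of its own. Our lower bound is the two-point argument of \citet{optimal,source}. We only write it out directly, merging the divergence computation with the usual proof of the inequality of \citet{bh}.

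The closest precursor of our reduction is the $\ORf$ tournament of \citet[Algorithm~1]{optimal}, adapted from \citet{feige}, which decides a match by reading only the first of its two bits. Our observation is that this rule comes from a total order, so it converts \emph{every} algorithm for $\MAXf$ into one for $\ORf$. Simulating a comparison by several value queries, as in \citet{cmm}, loses a constant factor. \citet[Remark~II.1]{source} point to the difference between the two query models as an obstacle to transferring bounds.

For $\MAXf$, the components of our algorithm are known. Knockout tournaments were used in this model by \citet{feige}. The schedule $\delta/2^r$ appears in the median elimination algorithm of \citet{emm} and in the knockout algorithm of \citet{fops}, both of which are analyzed up to constant factors. A match is the sequential probability ratio test of \citet{wald}, used for noisy comparisons by \citet[Lemma~13]{guxu}. The tournaments of \citet{optimal,source} also use this test, but with error probability $\delta^{2(2r-1)}$ in round $r$, which inflates the leading term. We have not found the lossless reduction, or the sharp analysis of the plain tournament, in earlier work.

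\subsection{Paper Organization and Notation}
Section~\ref{sec:problem} defines the two problems and states the theorem. Sections~\ref{sec:or} and~\ref{sec:max} prove it, treating $\ORf$ and $\MAXf$ in turn. Section~\ref{sec:varying}, which is not needed for the main result, lets $p$ vary with $n$.

Logarithms are natural, and $[n]=\{1,\ldots,n\}$. We write $\bzero$ for the all-zero vector and $\be_j$ for the $j$th unit vector. Probability and expectation on input $\bx$ are denoted by $\Pb_{\bx}$ and $\E_{\bx}$. Throughout,
\[
\ell\triangleq\log\frac{1-p}{p},\qquad D\triangleq D_{\mathsf{KL}}(p\|1-p)=(1-2p)\ell .
\]

\section{Problem Formulation and Main Results}\label{sec:problem}
An algorithm chooses its queries, its stopping time and its output $\hat\mu$ from the responses it has seen, possibly using private coins. Let $M$ be the number of queries it makes. Its \emph{cost} is $\sup_{\bx}\E_{\bx}[M]$. The noise variables $Z_1,Z_2,\ldots$ are i.i.d.\ $\mathsf{Bern}(p)$ and independent of the coins.

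\subsection{Noisy $\ORf$ Problem}
The input is $\bx\in\{0,1\}^n$, and the desired output is $\ORf(\bx)=\max_i x_i$. A query is an index $i\in[n]$. If it is made at step $k$, the response is $x_i\oplus Z_k$. Let $m_{\ORf}(n,\delta)$ be the infimum of the cost over algorithms that err with probability at most $\delta$ on every input.

\subsection{Noisy $\MAXf$ Problem}
The input is $\bx\in\mathbb{R}^n$, and the desired output $\MAXf(\bx)$ is the index of the largest entry. A query is a pair $(i,j)\in[n]^2$. If it is made at step $k$, the response is $\ind{x_i<x_j}\oplus Z_k$. We define $m_{\MAXf}(n,\delta)$ in the same way as above. Ties are resolved in favor of the smaller index. The lower bound uses only inputs with distinct entries, so it does not depend on this convention.

\subsection{Main Results}
All four bounds are contained in one chain of inequalities.

\begin{theorem}\label{thm:main}
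For all $n\ge1$, $p\in(0,1/2)$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:main}
\frac{n\log\frac{1}{4\delta}}{D}\;\le\; m_{\ORf}(n,\delta)\;\le\; m_{\MAXf}(n+1,\delta)\;\le\;\frac{n\log\frac4\delta}{D}+\frac{n}{1-2p}.
\end{equation}
\end{theorem}

After division by $n\log(1/\delta)/D$, the two ends of \eqref{eq:main} become
\begin{equation}\label{eq:ratio}
1-\frac{\log4}{\log(1/\delta)}\qquad\text{and}\qquad 1+\frac{\log 4+\ell}{\log(1/\delta)} .
\end{equation}
Both tend to $1$ as $\delta\to0$, uniformly in $n$. Using \eqref{eq:main} with $n-1$ in place of $n$ for $\MAXf$, we obtain the main result of \citet{source}.

\begin{corollary}\label{cor:main}
Fix $p\in(0,1/2)$, and let $\delta=o(1)$ as $n\to\infty$. Then $m_{\ORf}(n,\delta)$ and $m_{\MAXf}(n,\delta)$ are both
\[
(1\pm o(1))\frac{n\log\frac1\delta}{D_{\mathsf{KL}}(p\|1-p)} .
\]
\end{corollary}

\section{Noisy $\ORf$ Problem}\label{sec:or}

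\subsection{Lower Bound}
The first inequality in \eqref{eq:main} is a rearrangement of the following lemma.

\begin{lemma}\label{lem:lower}
If an algorithm of cost $m<\infty$ computes the $\ORf$ of $n$ bits with worst-case error probability at most $\delta$, then $\delta\ge\frac14\exp(-mD/n)$.
\end{lemma}

\begin{proof}
The \emph{transcript} $t$ of a run lists its queries, responses and output. It is almost surely finite. Let $M_j$ be the number of readings of bit $j$, and let $S_j$ be the number of zeros minus the number of ones among their responses. The probability of $t$ is a product of factors for the algorithm's choices, which do not depend on the input, and one factor $p$ or $1-p$ for each response. Therefore
\begin{equation}\label{eq:lr}
\Pb_{\be_j}(t)=\Pb_{\bzero}(t)\,e^{-\ell S_j(t)}\qquad\text{for every } j\in[n].
\end{equation}

Choose $j$ with $\E_{\bzero}[M_j]\le m/n$. Let $I_k$ indicate that a $k$th query is made and reads bit $j$. On input $\bzero$ we have $S_j=\sum_k I_k(1-2Z_k)$. Since $I_k$ is independent of $Z_k$ and $\sum_kI_k=M_j$ is integrable, we get $\ell\,\E_{\bzero}[S_j]=\ell(1-2p)\E_{\bzero}[M_j]\le mD/n$. Hence
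\[
e^{-mD/(2n)}
\stackrel{(a)}{\le}\E_{\bzero}\big[e^{-\ell S_j/2}\big]
\stackrel{(b)}{=}\sum_t\sqrt{\Pb_{\bzero}(t)\,\Pb_{\be_j}(t)}
\stackrel{(c)}{\le}\sum_{v\in\{0,1\}}\sqrt{\Pb_{\bzero}(\hat\mu=v)\,\Pb_{\be_j}(\hat\mu=v)}
\stackrel{(d)}{\le}2\sqrt\delta .
\]
Here $(a)$ is Jensen's inequality, $(b)$ is \eqref{eq:lr}, and $(c)$ is Cauchy--Schwarz applied to the transcripts with output $v$. Step $(d)$ holds because each output is wrong for one of the two inputs. Squaring gives the claim.
\end{proof}

\subsection{Upper Bound}
We bound the cost of $\ORf$ by that of $\MAXf$. This is the second inequality in \eqref{eq:main}.

\begin{lemma}\label{lem:reduction}
Every algorithm for $\MAXf$ on $n+1$ numbers yields an algorithm for $\ORf$ on $n$ bits whose cost and worst-case error probability are no larger.
\end{lemma}

\begin{proof}
Given $\bx\in\{0,1\}^n$, define $\by\in\mathbb{R}^{n+1}$ by
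\[
y_i=\frac{2x_i-1}{i}\quad(i\in[n]),\qquad y_{n+1}=0 .
\]
For $i<j$ we have $|y_i|>|y_j|$, so the sign of $y_i$ decides which of the two is larger:
\[
\ind{y_j<y_i}=x_i,\qquad \ind{y_i<y_j}=1\oplus x_i .
\]
Thus one noisy reading of $x_i$, complemented in the second case, is exactly one noisy comparison of $y_i$ and $y_j$. A query $(i,i)$ can be answered by a private coin. Run the $\MAXf$ algorithm on $\by$ in this way, and output $0$ if it returns $n+1$ and $1$ otherwise. Since $\MAXf(\by)=n+1$ if and only if $\bx=\bzero$, our output is correct whenever that of the $\MAXf$ algorithm is.
\end{proof}

\section{Noisy $\MAXf$ Problem}\label{sec:max}

\subsection{Lower Bound}
No further argument is needed. By Lemmas~\ref{lem:lower} and~\ref{lem:reduction}, an algorithm of cost $m$ for $\MAXf$ on $n\ge2$ numbers has worst-case error probability at least $\frac14\exp(-mD/(n-1))$.

\begin{remark}
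This is the inequality derived in the proof of Theorem~II.3 of \citet{source}. The statement of that theorem has $n$ in place of $n-1$. The difference does not affect Corollary~\ref{cor:main}, but $n-1$ is the correct denominator. For fixed $n$ and $p$, the version with $n$ and the upper bound in \eqref{eq:main} would together give $\delta=\Omega(\delta^{(n-1)/n})$ as $\delta\to0$, which is false.
\end{remark}

\subsection{Upper Bound}
For indices $i<j$ and $\epsilon\in(0,1)$, the procedure $\textsc{Match}(i,j,\epsilon)$ queries $(i,j)$ repeatedly. A response $1$ scores a point for $j$, and a response $0$ scores a point for $i$. The winner is the first index to lead by
\[
a=\left\lceil\frac{\log(1/\epsilon)}{\ell}\right\rceil
\]
points. Call $j$ the \emph{stronger} index if $x_i<x_j$, and call $i$ the stronger index otherwise. Each point goes to the stronger index with probability $1-p$. The following bounds are classical \citep{wald}, and we include their proof.

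\begin{lemma}\label{lem:match}
The stronger index loses $\textsc{Match}(i,j,\epsilon)$ with probability at most $\epsilon$. The number $T$ of queries satisfies
\[
\E[T]\le\frac{a}{1-2p}\le c(\epsilon)\triangleq\frac{\log(1/\epsilon)}{D}+\frac1{1-2p}.
\]
\end{lemma}

\begin{proof}
After $\min(T,K)$ queries, the lead of the stronger index is $\sum_{k\le K}\ind{T\ge k}(1-2Z_k)$, and this is at most $a$. The event $\{T\ge k\}$ is independent of $Z_k$, so taking expectations gives $(1-2p)\E[\min(T,K)]\le a$. Letting $K\to\infty$ proves the bound on $\E[T]$.

Complementing all responses is a bijection from the response sequences on which the stronger index loses to those on which it wins. It multiplies the probability of each such sequence by $((1-p)/p)^a=e^{a\ell}$. Hence the stronger index loses with probability at most $e^{-a\ell}\le\epsilon$.
\end{proof}

Algorithm~\ref{alg:knockout} plays one round of matches and then calls itself on the survivors with half the error probability. To compute $\MAXf$, we start it on the set of all indices.

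\begin{algorithm}[ht]
\caption{$\textsc{Knockout}(\cS,\delta)$}\label{alg:knockout}
\textbf{Input}: Nonempty set $\cS$ of indices, error probability $\delta\in(0,1)$.\\
\textbf{Output}: Estimate of the index of the largest $x_i$ with $i\in\cS$.
\begin{algorithmic}[1]
\If{$|\cS|=1$}
\State \Return the element of $\cS$
\EndIf
\State Split $\cS$ into pairs, leaving one index unpaired if $|\cS|$ is odd.
\For{each pair $i<j$}
\State Run $\textsc{Match}(i,j,\delta/2)$ and delete the loser from $\cS$.
\EndFor
\State \Return $\textsc{Knockout}(\cS,\delta/2)$
\end{algorithmic}
\end{algorithm}

Both lemmas below are proved by induction on $|\cS|$, for all $\delta$ at once, and both are trivial for $|\cS|=1$. The recursive call uses fresh noise, so the induction hypothesis applies conditionally on the first round.

\subsubsection{Error Analysis}
Only the matches played by the maximum matter.

\begin{lemma}\label{lem:error}
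$\textsc{Knockout}(\cS,\delta)$ errs with probability at most $\delta$.
\end{lemma}

\begin{proof}
The correct index plays at most one match in the first round, and it is the stronger index there. By Lemma~\ref{lem:match}, it is deleted with probability at most $\delta/2$. If it survives, the recursive call fails to return it with probability at most $\delta/2$.
\end{proof}

\subsubsection{Query Analysis}
The cost is at most $c(\delta/4)$ per deleted index.

\begin{lemma}\label{lem:cost}
If $|\cS|=n+1$, then $\textsc{Knockout}(\cS,\delta)$ makes at most $n\,c(\delta/4)$ queries in expectation.
\end{lemma}

\begin{proof}
The first round has $\lceil n/2\rceil$ matches and leaves $\lfloor n/2\rfloor+1$ indices. By Lemma~\ref{lem:match} and induction,
\[
\E[M]\le\lceil n/2\rceil\,c(\delta/2)+\lfloor n/2\rfloor\,c(\delta/8)\le n\,c(\delta/4),
\]
because $c(\delta/2)=c(\delta/4)-\frac{\log2}{D}$ and $c(\delta/8)=c(\delta/4)+\frac{\log2}{D}$.
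\end{proof}

Lemmas~\ref{lem:error} and~\ref{lem:cost} give the third inequality in \eqref{eq:main}. This completes the proof of Theorem~\ref{thm:main}.

\section{Extension to Varying $p$}\label{sec:varying}
\citet[Section~V]{source} also allow $p$ to depend on $n$. Let $\delta\to0$, and put $\gamma_n=\log(1/\delta)/\ell$. By passing to a subsequence, we may assume that $\gamma_n$ has a finite or infinite limit.

\paragraph{$\gamma_n\to\infty$}
Both expressions in \eqref{eq:ratio} tend to $1$, so the conclusion of Corollary~\ref{cor:main} holds unchanged. This covers $p\to1/2$, as well as $p\to0$ with $\log(1/\delta)=\omega(\log(1/p))$.

\paragraph{$\gamma_n\to\gamma<\infty$}
Here $\ell\to\infty$ and $p\to0$, and the optimal cost is linear in $n$. \citet{source} give the constant $1$ for $\gamma=0$ and leave the constant open for $\gamma>0$. The arguments above determine it unless $\gamma$ is a positive integer.

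\begin{proposition}
If $\delta\to0$ and $\gamma_n\to\gamma\in[0,\infty)$, then
\[
\big(\max\{1,\lceil\gamma\rceil\}-o(1)\big)\,n\le m_{\ORf}(n,\delta)\le m_{\MAXf}(n+1,\delta)\le\big(\lfloor\gamma\rfloor+1+o(1)\big)\,n .
\]
\end{proposition}

\begin{proof}
For the lower bound, let $s=\max\{1,\lceil\gamma\rceil\}-1$. Either $s=0$ or $s<\gamma$, and in both cases $\delta e^{s\ell}\to0$. Consider an algorithm for $\ORf$ with finite cost and worst-case error probability at most $\delta$. Since $S_j\le M_j$, identity \eqref{eq:lr} gives, for every $j$,
\[
\Pb_{\bzero}(M_j\le s)\le\Pb_{\bzero}(\hat\mu=1)+e^{s\ell}\,\Pb_{\be_j}(\hat\mu=0)\le\delta+\delta e^{s\ell}=o(1).
\]
Hence $\E_{\bzero}[M]=\sum_j\E_{\bzero}[M_j]\ge(1-o(1))(s+1)n$.

For the upper bound, fix an integer $R\ge1$ and run \textsc{Knockout} on $n+1$ indices. In round $r$, the required lead is $\lceil\gamma_n+r\log(2)/\ell\rceil$. For large $n$, this is at most $\lfloor\gamma\rfloor+1$ for all $r\le R$. There are $n$ matches in total, so the first $R$ rounds cost at most $(\lfloor\gamma\rfloor+1)n/(1-2p)$ by Lemma~\ref{lem:match}. They leave $\lfloor n/2^R\rfloor+1$ indices. By Lemma~\ref{lem:cost}, the remaining rounds cost at most
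\[
2^{-R}n\,c\big(\delta/2^{R+2}\big)=2^{-R}(\gamma+1+o(1))\,n .
\]
Divide by $n$, and let first $n\to\infty$ and then $R\to\infty$.
\end{proof}

Thus both problems have optimal cost $(1\pm o(1))n$ when $\gamma=0$, and $(\lceil\gamma\rceil\pm o(1))n$ when $\gamma$ is not an integer. When $\gamma$ is a positive integer, the proposition gives the constants $\gamma$ and $\gamma+1$, and we do not close this gap.

\end{document}
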